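# A SHORT CONVERGENCE PROOF FOR A METHOD OF ANALYTIC CENTERS FOR QUADRATICALLY CONSTRAINED CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Mehrotra and Sun for maximizing a concave quadratic function over a bounded set defined by $m$ convex quadratic constraints. The theorem states that their method of centers, started from a strictly feasible approximate center, reduces the gap between its lower bound and the optimal value by at least the factor $1-.001/\sqrt m$ per iteration. The hypotheses and all the constants are the original ones. The proof uses a factorization of the slacks along a line, the tangent inequality at the center, and the bounds $u-u^2\le\ln(1+u)\le u$ for $u\ge-\frac12$. It needs neither higher derivatives nor a comparison of Hessians at different points.

**Key words.** analytic center, method of centers, quadratic constraints, interior point methods, potential function

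**AMS(MOS) subject classification.** 90C20

## 1. Introduction.

The subject of this paper is the problem

$$
(\text{QCQP}):\quad\begin{cases}\text{maximize} & q(x)\equiv\frac12x^TQx+c^Tx\\ \text{subject to} & x\in P\equiv\{x\in\Re^n\mid q_i(x)\equiv\frac12x^TQ_ix+c_i^Tx\ge b_i,\ i=1,\dots,m\},\end{cases}
\tag{1.1.1}
$$

in which $Q,Q_1,\dots,Q_m$ are symmetric and negative semidefinite. Throughout, $P$ is bounded and some point satisfies all the constraints strictly.

Renegar [11] and Vaidya [12] turned Huard's method of centers [6] into polynomial algorithms for linear programming. Mehrotra and Sun [9] and, independently, Jarre [7] carried this approach over to (QCQP). The analysis in [9] takes eleven lemmas. It estimates every term of the Taylor series of the potential function, passes between function values and ellipsoids, and differentiates the path of centers.

The usual route to such results today is the theory of self-concordance of Nesterov and Nemirovskii [10]. Short accounts are given by Jarre [8] and, recently, by Chewi [3]. On that route one verifies a third-derivative inequality and integrates it to compare Hessians at neighboring points. One then bounds the Newton decrement after a step and after a change of parameter, and converts a small decrement into a bound on the objective gap. To obtain the theorem of [9], one must also translate its initial condition, which concerns function values, into a condition on the decrement.

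Our proof has three short lemmas and cites no earlier result. It keeps the induction hypothesis of [9], a bound on the normalized potential $f$, and carries no other measure of proximity from one iteration to the next. The main simplification is Lemma 3.4, which uses only concavity to show that raising the lower bound increases $\sqrt f$ by at most the step parameter $\alpha$. A single inequality, evaluated at two values of a scalar, gives both this fact and the progress in the objective.

The ingredients have known sources. Factoring a barrier along a line is the device used by Güler [4] for hyperbolic polynomials, and it is familiar for determinants (see Boyd and El Ghaoui [1]). The estimates in Lemma 3.3 are weak forms of standard self-concordance inequalities [10], [2, § 9.6]. Inequality (3.4.3) is the computation behind [9, Lemma 3.6]. Bounding the potential gap after a parameter change through the optimality condition at the old center is customary for long-step methods; see den Hertog, Roos, and Terlaky [5] and Boyd and Vandenberghe [2, § 11.5]. The contribution here is the form of Lemma 3.4, which we have not seen elsewhere, and the resulting proof.

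Section 2 recalls the algorithm, § 3 proves the convergence theorem, and § 4 deduces the iteration bound.

## 2. The algorithm.

Write $z^*$ for the optimal value of (QCQP). Given a lower bound $z$, define $2m$ concave quadratic *slacks* by

$$
s_i(x)\equiv q_i(x)-b_i\quad(1\le i\le m),\qquad s_i(x)\equiv q(x)-z\quad(m<i\le2m).
$$

Let $P_z$ be the set on which all the slacks are nonnegative, and $\operatorname{int}P_z$ the open set on which all are positive. On $\operatorname{int}P_z$ the *potential function* is

$$
F(x,z)\equiv\sum_{i=1}^{2m}\ln s_i(x)=m\ln(q(x)-z)+\sum_{i=1}^m\ln(q_i(x)-b_i).
\tag{2.1.1}
$$

Suppose that $\operatorname{int}P_z$ is nonempty. The product of the slacks is continuous on the compact set $P_z$, positive on $\operatorname{int}P_z$, and zero on the rest of $P_z$. Hence $F(\cdot,z)$ has a maximizer $\omega\in\operatorname{int}P_z$, the *analytic center*, and $\nabla F(\omega,z)=0$. The *normalized potential function* is

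$$
f(x,z)\equiv F(\omega,z)-F(x,z)\ge0.
$$

Gradients and Hessians are taken with respect to $x$.

**ALGORITHM 2.1** (Mehrotra and Sun [9]). The parameters are $\beta=.03$, $\alpha=.0024$, and a number $\theta>0$.

**Initialization:** A pair $(x^0,z^0)$ with $x^0\in\operatorname{int}P_{z^0}$ and $f(x^0,z^0)\le.003$ is given.

**For** $k=0,1,\dots$ **until** $q(x^k)-z^k\le2^{-\theta}$ **do**:

Solve $\nabla^2f(x^k,z^k)\,p=-\nabla f(x^k,z^k)$ and set

$$
x^{k+1}\leftarrow x^k+\frac{\beta}{\sqrt{p^T\nabla^2f(x^k,z^k)\,p}}\;p,\qquad
z^{k+1}\leftarrow z^k+\frac{\alpha}{\sqrt m}\bigl(q(x^{k+1})-z^k\bigr).
$$

**End**

If $x^k$ is exactly the center, then $p=0$ and the formula for the step has no meaning. This case is not mentioned in [9], and we take $x^{k+1}=x^k$ when it occurs. The initial pair is part of the hypothesis, as it is in the original theorem. Its construction is discussed in [9, § 4] and is not revisited here.

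## 3. The convergence theorem and a short proof.

The following is Theorem 3.1 of [9], with the invariant of its proof included in the statement.

**THEOREM 3.1.** *Under the assumptions of § 1 and the initial condition of Algorithm 2.1, the algorithm is well defined. Its iterates satisfy $x^k\in\operatorname{int}P_{z^k}$ and $f(x^k,z^k)\le.003$, and at every iteration $k$,*

$$
\frac{z^*-z^{k+1}}{z^*-z^k}\le1-\frac{.001}{\sqrt m}.
\tag{3.1.1}
$$

We use two facts about the logarithm:

$$
\ln(1+u)\le u\quad(u>-1),\qquad\ln(1+u)\ge u-u^2\quad(u\ge-\tfrac12).
\tag{3.1.2}
$$

The second holds because the difference of its two sides vanishes at $0$ and has derivative $u(1+2u)/(1+u)$.

The first lemma says that, along any line, $f$ is the barrier of a system of linear inequalities.

**LEMMA 3.2.** *Let $x\in\operatorname{int}P_z$ and $h\in\Re^n$. There are real numbers $\mu_1,\dots,\mu_{4m}$ such that $x+th\in\operatorname{int}P_z$ if and only if every $1+t\mu_j$ is positive, and for such $t$,*

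$$
f(x+th,z)=f(x,z)-\sum_j\ln(1+t\mu_j).
\tag{3.2.1}
$$

*Moreover,*

$$
\sum_j\mu_j=-\nabla f(x,z)^Th,\qquad\sum_j\mu_j^2=h^T\nabla^2f(x,z)h,
\tag{3.2.2}
$$

*and $\nabla^2f(x,z)$ is positive definite.*

*Proof.* For each slack, $s_i(x+th)/s_i(x)=1+at-dt^2$ with $d\ge0$. This equals $(1+t\mu)(1+t\mu')$, where $\mu$ and $\mu'$ are the two real roots of $X^2-aX-d$. Since $\mu\mu'\le0$, one of the two factors is at least $1$, so their product is positive exactly when both are. Collecting the roots for all $2m$ slacks gives the first assertion and (3.2.1). Differentiating (3.2.1) at $t=0$ gives (3.2.2).

If $h^T\nabla^2f(x,z)h=0$, then every $\mu_j$ vanishes and $x+th\in P$ for all real $t$. As $P$ is bounded, $h=0$. □

We apply this lemma to two lines through $x$, one in the Newton direction and one through the center.

**LEMMA 3.3.** *Let $x\in\operatorname{int}P_z$ and $0<\beta\le\frac12$. Put $H=\nabla^2f(x,z)$, $p=-H^{-1}\nabla f(x,z)$, and $\lambda=\sqrt{p^THp}$. Let $x^+=x+\beta p/\lambda$, or $x^+=x$ if $p=0$. Then $x^+\in\operatorname{int}P_z$ and*

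$$
f(x^+,z)\le f(x,z)-\beta\lambda+\beta^2.
\tag{3.3.1}
$$

*If $\lambda<1$, then also*

$$
f(x,z)\le\frac{\lambda^2}{1-\lambda}.
\tag{3.3.2}
$$

*Proof of* (3.3.1). The case $p=0$ is trivial. Otherwise take $h=\beta p/\lambda$ in Lemma 3.2, so that $\sum\mu_j=\beta\lambda$ and $\sum\mu_j^2=\beta^2$. Then every $|\mu_j|\le\frac12$, so $x^+\in\operatorname{int}P_z$. By (3.2.1) and (3.1.2),

$$
f(x^+,z)\le f(x,z)-\sum_j(\mu_j-\mu_j^2)=f(x,z)-\beta\lambda+\beta^2.
$$

*Proof of* (3.3.2). Take $h=\omega-x$ in Lemma 3.2 and put $r=\sqrt{h^THh}=(\sum\mu_j^2)^{1/2}$. Then $0<1+\mu_j\le1+r$ for all $j$. The function (3.2.1) is minimized at $t=1$, so $\sum\mu_j/(1+\mu_j)=0$. This identity, (3.2.2), and the Cauchy–Schwarz inequality give

$$
\frac{r^2}{1+r}\le\sum_j\frac{\mu_j^2}{1+\mu_j}=\sum_j\mu_j=p^THh\le\lambda r.
$$

Thus $r\le\lambda/(1-\lambda)$. Since $f(\omega,z)=0$, we conclude from (3.2.1) that

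$$
f(x,z)=\sum_j\ln(1+\mu_j)\le\sum_j\mu_j\le\lambda r\le\frac{\lambda^2}{1-\lambda}.\qquad\square
$$

The last lemma treats the change in the lower bound. Its proof uses only that the slacks are concave and differentiable.

**LEMMA 3.4.** *Let $x\in\operatorname{int}P_z$, $\delta=\sqrt{f(x,z)}$, and $z^+=z+(\alpha/\sqrt m)(q(x)-z)$, where $0\le\alpha\le\frac12$. Then $x\in\operatorname{int}P_{z^+}$,*

$$
\sqrt{f(x,z^+)}\le\delta+\alpha,
\tag{3.4.1}
$$

*and*

$$
q(x)-z\ge\Bigl(\frac12-\frac{\delta}{\sqrt m}\Bigr)(z^*-z).
\tag{3.4.2}
$$

*Proof.* Put $\sigma=q(\omega)-z$ and $\rho=(q(x)-z)/\sigma$. By concavity, $s_i(y)\le s_i(\omega)+\nabla s_i(\omega)^T(y-\omega)$ for every $y\in\Re^n$. Divide by $s_i(\omega)$ and sum over the $2m$ slacks. The linear terms cancel because $\nabla F(\omega,z)=0$, leaving

$$
\sum_{i=1}^m\frac{s_i(y)}{s_i(\omega)}+m\,\frac{q(y)-z}{\sigma}\le2m.
\tag{3.4.3}
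$$

For $y\in P$ the first sum is nonnegative. Hence $z^*-z\le2\sigma$, and in particular $0<\rho\le2$.

For $|t|\le\frac12$, let $z_t=z+t(q(x)-z)=z+t\rho\sigma$. Since $q(x)-z_t=(1-t)(q(x)-z)$, we have $x\in\operatorname{int}P_{z_t}$ and

$$
F(x,z_t)-F(x,z)=m\ln(1-t)\ge-mt-mt^2.
$$

Let $y$ be the center of $P_{z_t}$. Applying $\ln v\le v-1$ to each logarithm and then using (3.4.3), we get

$$
F(y,z_t)-F(\omega,z)=\sum_{i=1}^m\ln\frac{s_i(y)}{s_i(\omega)}+m\ln\Bigl(\frac{q(y)-z}{\sigma}-t\rho\Bigr)\le-mt\rho.
$$

Subtracting the first of these two estimates from the second yields

$$
0\le f(x,z_t)\le\delta^2+m(1-\rho)t+mt^2\qquad(|t|\le\tfrac12).
\tag{3.4.4}
$$

At $t=(\rho-1)/2$, this gives $|1-\rho|\le2\delta/\sqrt m$. At $t=\alpha/\sqrt m$, it then gives $f(x,z^+)\le\delta^2+2\alpha\delta+\alpha^2$, which is (3.4.1). Finally,

$$
q(x)-z=\rho\sigma\ge\frac\rho2\,(z^*-z)\ge\Bigl(\frac12-\frac{\delta}{\sqrt m}\Bigr)(z^*-z).\qquad\square
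$$

It remains to insert the constants.

*Proof of Theorem* 3.1. Suppose that $x^k\in\operatorname{int}P_{z^k}$ and $f(x^k,z^k)\le.003$, as is the case for $k=0$. Then $z^k<q(x^k)\le z^*$, and the Newton system has a unique solution by Lemma 3.2. Lemma 3.3 with $\beta=.03$ shows that $x^{k+1}\in\operatorname{int}P_{z^k}$ and

$$
f(x^{k+1},z^k)\le\begin{cases}.003-.0012+.0009&\text{if }\lambda\ge.04,\\[2pt] .0016/.96+.0009&\text{if }\lambda<.04.\end{cases}
$$

In both cases $f(x^{k+1},z^k)\le.0027<(.052)^2$. Now apply Lemma 3.4 to $(x^{k+1},z^k)$, with $\delta<.052$ and $\alpha=.0024$. It gives $x^{k+1}\in\operatorname{int}P_{z^{k+1}}$ and

$$
f(x^{k+1},z^{k+1})\le(.0544)^2<.003,
$$

which completes the induction. By (3.4.2) and $m\ge1$,

$$
z^{k+1}-z^k=\frac{.0024}{\sqrt m}\bigl(q(x^{k+1})-z^k\bigr)\ge\frac{(.0024)(.448)}{\sqrt m}(z^*-z^k)\ge\frac{.001}{\sqrt m}(z^*-z^k).
$$

This is (3.1.1). □

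## 4. Termination of the algorithm.

The complexity bound follows from the theorem, and (3.4.2) justifies the stopping rule.

**COROLLARY 4.1.** *Under the hypotheses of Theorem 3.1, suppose also that $z^*-z^0\le2^\theta$. Then Algorithm 2.1 stops after at most $\lceil1387\,\theta\sqrt m\,\rceil$ iterations, at a strictly feasible point $x^k$ with $z^*-q(x^k)\le2.25\cdot2^{-\theta}$.*

*Proof.* By (3.1.1),

$$
q(x^k)-z^k\le z^*-z^k\le2^\theta e^{-.001k/\sqrt m}.
$$

The right side is at most $2^{-\theta}$ once $k\ge(2000\ln2)\,\theta\sqrt m$, and $2000\ln2<1387$. At the final pair, (3.4.2) holds with $\delta\le\sqrt{.003}<.055$. Therefore

$$
z^*-q(x^k)\le z^*-z^k\le\frac{q(x^k)-z^k}{.445}\le2.25\cdot2^{-\theta}.\qquad\square
$$

Forming and solving the Newton system costs $O((m+n)n^2)$ arithmetic operations. For $\theta\ge1$, the total work from the initial pair is thus $O(\sqrt m\,(m+n)n^2\theta)$, as in [9].
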